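# Collaborative Machine Learning Markets with Provably Customized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A collaborative machine learning market charges each party for the task it declares, so the model it delivers should be of little use for other tasks. We determine how well this can be achieved when buyers may post-process their models arbitrarily. The benchmark is the leakage that no model of error $\alpha$ can avoid, computed separately for each protected task.

If every party has one identity and there are $M$ tasks, models of error $\varepsilon$ can meet all these benchmarks at once up to $\sqrt{M\alpha/(2\varepsilon)}$. This bound holds in every dimension and is optimal up to a constant. If parties can replicate, no dimension-free bound exists, even with two identities and nine tasks. For every hypothesis class, the worst-case leakage is then characterized by a total-variation stability parameter of the class. Over classes of VC dimension $d$ it is $\Theta(\min\{1,d\alpha/\varepsilon\})$, and distillation attains this rate. We also derive necessary and sufficient conditions, separated by an explicit margin, for truthful declaration of tasks.

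## 1 Introduction

Hospitals that pool their records can each obtain a better diagnostic model than they could train alone. Ohrimenko, Tople and Tschiatschek (2019) proposed a market for such collaborations. Each party declares a task, receives a model, and pays for the improvement on that task. The declaration therefore acts as a bid. A hospital that wants an expensive cancer classifier will declare a cheap task if the resulting model also detects cancer.

Their remedy is the *customized model*, trained to be accurate on the declared task and inaccurate on the other tasks in the market. They evaluate this idea empirically and prove no guarantee for it. Low accuracy alone cannot give one, since a binary classifier that is always wrong becomes perfect when its output is negated. Their central concern, replication, also arises here: a party with several identities can buy several models and combine them.

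We ask how much customization is possible, and what replication does to it. Some leakage is unavoidable, because a good model for one task may have to help with another. The difficulty is that the best way to protect one task can expose a second. The market needs a single model that protects all of them.

Our contributions are as follows.

1. *Composition.* Any collection of releases can be merged into one that hides approximately whatever any of them hides. Its error is bounded by a multiple of the sum of their errors, with no dependence on dimension or model class (Theorem 1).
2. *Optimal leakage for a single identity.* Composition gives excess leakage $O(\sqrt{M\alpha/\varepsilon})$, and we prove a matching lower bound (Theorem 2).
3. *A characterization under replication.* For every hypothesis class, worst-case protection against two identities is equivalent to making the model stable in total variation (Theorem 3). This forces a dependence on dimension, which we determine for VC classes and linear classifiers (Theorem 4).
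4. *Truthfulness.* Conditions that can be checked one deviation at a time yield an exactly truthful market (Corollary 2).

The results are information-theoretic and concern the buying side of the market. We do not change how training data is rewarded.

## 2 Background and Notation

**Tasks and Releases.** The pooled training data is a random state $\omega$ in a finite set $\Omega$. Its law $\pi$ is what a given buyer believes after seeing its own data.

A *task* $V$ consists of a distribution $D$ on a finite input set and a classifier $f_\omega$ for each state, with finitely many labels. This is the classifier the market could train from all the data, and we treat its labels as correct. Write $\rho(h,h')=\Pr_{x\sim D}[h(x)\ne h'(x)]$.

A *release* $R$ is any finite-valued random variable jointly distributed with $\omega$. Its *error* and *gain* are

$$\mathrm{err}_V(R)=\min_{h(\cdot)}\mathbb E\,\rho(f_\omega,h(R)),\qquad G_V(R)=g_V-\mathrm{err}_V(R).$$

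The minimum is over all ways of turning $R$ into a classifier, and $g_V$ is the error of a constant release. The *accuracy* of $R$ is $1-\mathrm{err}_V(R)$. For a regression target $\varphi:\Omega\to\mathbb R$, let $\mathrm{mmse}(\varphi\mid R)=\mathbb E\,\mathrm{Var}(\varphi\mid R)$.

**Stability.** Fix a finite class $H$ of classifiers and an input distribution. A *rounding* $T$ assigns to each $h\in H$ a distribution $T_h$ over arbitrary classifiers. Its error is $\max_{h\in H}\mathbb E_{h'\sim T_h}\rho(h,h')$. Define

$$\sigma_H(\alpha,\varepsilon)=\min_T\ \max_\mu\ \mathbb E_{(h,h')\sim\mu}\,\mathrm{TV}(T_h,T_{h'}).$$

Here $T$ ranges over roundings of error at most $\varepsilon$, and $\mu$ over distributions on $H\times H$ with $\mathbb E_\mu\rho\le2\alpha$. TV is total variation distance. Thus $\sigma_H$ measures how well a rounding can conceal which of two nearby classifiers it started from.

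## 3 A Marketplace with Customized Models

The market has tasks $V_1,\dots,V_M$, and we abbreviate the subscript $V_i$ to $i$. It knows the tasks and the belief $\pi$.

**Definition (Family).** A *family* is a jointly distributed tuple of releases $(R_1,\dots,R_M)$. Its error is $\max_i\mathrm{err}_i(R_i)$. We write $R_S=(R_i)_{i\in S}$.

A party with $k$ identities interacts with the market as follows.

1. It declares a set $S$ of at most $k$ tasks.
2. The market draws the family once and delivers $R_S$.
3. The party pays $c\sum_{i\in S}a_i$, where $a_i=G_i(R_i)$ and $c\in(0,1]$ is the price per unit of gain.

### 3.1 Desired Properties

**Customization.** The *unavoidable leakage* from $S$ to task $j$ is

$$\lambda_{S,j}(\alpha)=\min\{G_j(Q):\ \mathrm{err}_i(Q)\le\alpha\text{ for all }i\in S\}.$$

The minimum exists because $Q$ can be replaced by the tuple of classifiers decoded from it, which leaves a compact set of choices. The *excess leakage* of a family against $k$ identities is

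$$\gamma_k(\alpha)=\max_{1\le|S|\le k,\ j}\ \big[G_j(R_S)-\lambda_{S,j}(\alpha)\big].$$

The benchmark may use a different release for every pair $(S,j)$, whereas the market must use one family. We want both the error and $\gamma_k$ to be small. The case $k\ge2$ expresses robustness to replication.

**Incentives.** A family is *truthful against $k$ identities* if, for every true task $j$ and every $S$ with $1\le |S|\le k$,

$$G_j(R_S)-c\sum_{i\in S}a_i\le(1-c)a_j. \tag{1}$$

Rewards for training data are held fixed in this comparison. For $k=c=1$, condition (1) says that no model gains more on another task than on its own. This is the requirement that Ohrimenko et al. place on their market.

## 4 Market Instantiations

We treat one identity first and then several. All proofs are in the appendix.

### 4.1 Single Identity

**Hide and Resample.** Let $Q_1,\dots,Q_m$ be releases, each designed to protect something different, and let $t_1,\dots,t_m>0$. We merge them as follows.

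1. Given the true $\omega$, draw the $Q_j$ independently and set $\xi=(\omega,Q_1,\dots,Q_m)$.
2. Run independent Poisson clocks of rates $t_j$ for a time drawn uniformly from $[0,1]$. When clock $j$ rings, keep the current $Q_j$ and redraw the rest of $\xi$ from its conditional law given $Q_j$.
3. Output the first coordinate $R\in\Omega$ of the final tuple.

The process takes $\frac12\sum_jt_j$ conditional samples in expectation. It does not need to mix.

**Theorem 1 (Composition).** *The output $R$ has law $\pi$, and the following hold for every $j$.*

*(a) For every classification task $V$,*

$$\mathrm{err}_V(R)\le \mathbb E\,\rho(f_\omega,f_R)\le\sum_i t_i\,\mathrm{err}_V(Q_i),\qquad G_V(R)\le G_V(Q_j)+\frac1{\sqrt{2t_j}}.$$

*(b) For every regression target $\varphi$,*

$$\frac{t_j}{1+t_j}\,\mathrm{mmse}(\varphi\mid Q_j)\le\mathrm{mmse}(\varphi\mid R)\le\sum_it_i\,\mathrm{mmse}(\varphi\mid Q_i).$$

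*(c) In every decision problem with $K$ actions and payoffs in $[0,1]$, the optimal payoff given $R$ exceeds that given $Q_j$ by at most $\sqrt{\ln K/(4t_j)}$.*

The construction does not depend on the task, target or decision problem. For example, take all $t_j=1$. Then every regression target has error between half the largest of its $m$ original errors and their sum.

**Optimal Leakage.** To serve task $i$, let $Q_j$ attain $\lambda_{\{i\},j}(\alpha)$, merge these releases, and deliver the classifier $f_R$ of task $i$. Since $R$ has law $\pi$, the law of the delivered model does not reveal which tasks were protected.

For the lower bound, we construct two tasks whose labels almost always agree. Each is cheap to protect alone, but every accurate model predicts their difference.

**Theorem 2.** *(a) For every market with $M$ tasks and all $\alpha,\varepsilon>0$, some family of error at most $\varepsilon$ has*

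$$\gamma_1(\alpha)\le\sqrt{\frac{M\alpha}{2\varepsilon}}.$$

*(b) If $M\ge3$ and $0<M\alpha\le\varepsilon\le2^{-12}$, there is a market with $M$ binary tasks in which every family of error at most $\varepsilon$ has*

$$\gamma_1(\alpha)\ge\frac1{256}\sqrt{\frac{M\alpha}{\varepsilon}}.$$

In this range, excess leakage $\gamma$ therefore costs error $\Theta(M\alpha/\gamma^2)$ in the worst case.

### 4.2 Multiple Identities

Theorem 1 assumes that the buyer knows nothing beyond $\pi$ and one release. A replica gives it a second release.

**Stable Rounding.** The market can instead round each task's classifier separately. If the roundings are stable, any accurate release can simulate their outputs. This method ignores both $\pi$ and the tasks being protected. We show that it is nevertheless optimal in the worst case, for every hypothesis class.

The proof first uses duality to find a graph of nearby classifiers on which every accurate rounding is unstable. Expanders reduce this graph to four matchings. A second model then tells the buyer which matched pair contains the true state, and the first model helps it choose between the two.

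**Theorem 3.** *(a) Suppose the classifiers of task $i$ lie in $H_i$, and let $\varepsilon_i\ge0$. There is a family with $\mathrm{err}_i(R_i)\le\varepsilon_i$ such that, for every $S$ and every task $j$, whether or not it is in the market,*

$$G_j(R_S)\le\lambda_{S,j}(\alpha)+\sum_{i\in S}\sigma_{H_i}(\alpha,\varepsilon_i).$$

*(b) Fix any finite class $H$, input distribution $D$, and $\alpha,\varepsilon>0$. There is a market with nine tasks, the first having input distribution $D$ and classifiers in $H$, with the following property. Every family with error at most $\varepsilon$ on the first task and at most $\varepsilon'$ on the others satisfies*

$$\gamma_2(\alpha)+4\varepsilon'\ge\frac{\sigma_H(\alpha,3\varepsilon)}{222}.$$

The eight added tasks each have $\sigma(\alpha,0)\le4\alpha$. When they are served exactly, the optimal $\gamma_2(\alpha)$ in this market thus lies between $\sigma_H(\alpha,3\varepsilon)/222$ and $\sigma_H(\alpha,\varepsilon)+8\alpha$.

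The obstruction remains when the unavoidable leakage to undeclared tasks is zero.

**Corollary 1.** *For every $\alpha>0$ there is a market with nine binary tasks such that:*

- *any two tasks can be served with error at most $\alpha$ and zero gain on any prescribed third task;*
- *in every family of error at most $1/15000$, some two models together have gain at least $1/1000$ on a third task.*

Against one identity, Theorem 2 serves the same market with error and gain on other tasks both $O(\alpha^{1/3})$. A single replica keeps the larger of the two bounded away from zero.

### 4.3 Truthful Validation Tasks

Define the margin

$$\Delta_k(\alpha)=\min_{j,\ 1\le|S|\le k,\ S\ne\{j\}}\Big[c\sum_{i\in S}g_i+(1-c)g_j-\lambda_{S,j}(\alpha)\Big].$$

Each term examines one deviation in isolation.

**Corollary 2.** *If a family of error at most $\alpha$ is truthful against $k$ identities, then $\Delta_k(\alpha)\ge0$. Conversely, for $\alpha>0$:*

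*(a) If $\Delta_1(\alpha)\ge\frac32(M\alpha)^{1/3}$, some family of error at most $\frac12(M\alpha)^{1/3}$ is truthful against one identity.*

*(b) If all tasks are binary with VC dimension at most $d$, where $d\ge1$, and $\Delta_k(\alpha)\ge2k\sqrt{2d\alpha}$, some family of error at most $\sqrt{2d\alpha}$ is truthful against $k$ identities.*

## 5 Training Replication-Robust Models

Theorem 3 reduces customization under replication to choosing a stable rounding. Two familiar procedures give optimal rates.

**Distillation.** Label about $d/\varepsilon$ fresh inputs of the declared task with $f_\omega$, and train a new model on these examples alone.

**Weight Perturbation.** For a linear classifier, add Gaussian noise to its unit weight vector.

**Theorem 4.** *Let $d\ge1$ and $\alpha,\varepsilon>0$.*

*(a) Every finite binary class of VC dimension at most $d$ has $\sigma_H(\alpha,\varepsilon)\le2d\alpha/\varepsilon$, by distillation.*

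*(b) Every finite class of homogeneous linear classifiers on $\mathbb R^d$ with standard Gaussian inputs has $\sigma_H(\alpha,\varepsilon)\le4\sqrt d\,\alpha/\varepsilon$, by weight perturbation.*

*For $d\ge2$ and $\varepsilon\le1/500$, there are such classes with $\sigma_H=\Omega(\min\{1,d\alpha/\varepsilon\})$ and $\sigma_H=\Omega(\min\{1,\sqrt d\,\alpha/\varepsilon\})$, respectively.*

Gaussian inputs fit the finite setting after merging inputs that no member of $H$ distinguishes. A classifier on $\mathbb R^d$ is then evaluated at a random representative of each merged group. This preserves expected error and cannot increase TV.

## 6 Related Work

**Machine learning marketplaces.** Customized models, pricing by gain and the validation task as a bid come from Ohrimenko et al. (2019). Replication by data providers is studied by Agarwal et al. (2019), Han et al. (2020), and Burnat and Davidson (2026).

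Bergemann et al. (2018) study menus of information products, and Wu et al. (2026) price them for buyers who combine purchases. Closest to Corollary 2 is the work of Li et al. (2025). They characterize full surplus extraction by a pairwise separation condition, for Gaussian states and scalar linear targets. Our conditions need a margin, but allow arbitrary beliefs, arbitrary classification tasks and replication.

**Restricting the use of a model.** Wang et al. (2022) train non-transferable models, and Lee et al. (2025) find empirically that distillation makes unlearning more robust. Calmon and Fawaz (2012) optimize a release against inference of a specified secret. Stadler et al. (2024) prove limits on hiding everything beyond what the task label reveals, and our benchmark is related to their fundamental leakage.

The idea behind Theorem 3(a), making a model's law insensitive to small changes in its source, appears in the backdoor mitigation of Goldwasser et al. (2024). Kalavasis et al. (2023) study the related TV indistinguishability of learning algorithms. We know of no earlier dimension-free composition bound like Theorem 1, or converse like Theorem 3(b).

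**Techniques.** Experiments need not have an exact greatest lower bound in the Blackwell order (Bertschinger and Rauh 2014). Theorem 1 gives an approximate substitute. Its process is a Gibbs sampler, related to the chains of iterated expectations of Samet (1998). The analysis uses standard semigroup estimates and an entropy argument in the manner of Benjamini et al. (2015).

Degree reduction by expanders goes back to Papadimitriou and Yannakakis (1991). Our correlation tests resemble fingerprinting arguments (Bun et al. 2014). The factors $d$ and $\sqrt d$ in Theorem 4 parallel the bounds of Charikar et al. (1998) for random partitions of $\ell_1^d$ and $\ell_2^d$.

## 7 Future Work

Three questions remain open. *Computation:* For which model classes can the single-task releases and their conditional samples be produced efficiently? *Payments:* Can Corollary 2 be extended to data rewards that depend on the declared tasks? *Repeated purchases:* What is the optimal leakage when a buyer chooses each task after inspecting its earlier models?

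## A Composition: Proof Details

Work in $L^2$ of the law of $\xi=(\omega,Q_1,\dots,Q_m)$, on its finite support. Let $P_j$ be conditional expectation given $Q_j$, and let $N_j=I-P_j$. Both are orthogonal projections. Put $L=\sum_jt_jN_j$.

The resampling process has transition operators $e^{-sL}$. At the random stopping time, its transition operator is

$$\Phi=\int_0^1e^{-sL}\,ds=F(L),\qquad F(y)=\frac{1-e^{-y}}y,\quad F(0)=1.$$

Let $\xi'$ be the final tuple. Since $\Phi$ is a self-adjoint Markov operator, $(\xi,\xi')$ is exchangeable. Hence $R$ has law $\pi$, and $\mathbb E[\varphi(\xi)\mid\xi']=\Phi\varphi(\xi')$.

**Lemma 1.** *For every $j$,*

$$I-\Phi\preceq\tfrac12L,\qquad\|\Phi N_j\|^2\le\frac1{2t_j},\qquad I-\Phi^2\succeq\frac{t_j}{1+t_j}N_j.$$

*Proof.* The first inequality follows by integrating $1-e^{-sy}\le sy$.

By Cauchy–Schwarz, $yF(y)^2=\frac1y\big(\int_0^ye^{-r}dr\big)^2\le\frac12$. Since $t_jN_j\preceq L$,

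$$\|\Phi N_j\|^2=\|\Phi N_j\Phi\|\le\|\Phi L\Phi\|/t_j\le1/(2t_j).$$

Finally, $F(y)^2\le F(2y)\le1/(1+y)$. The first step is Jensen's inequality, and the second is equivalent to $\tanh y\le y$. Inversion reverses the order of positive definite matrices, so

$$\Phi^2\preceq(I+L)^{-1}\preceq(I+t_jN_j)^{-1}=I-\frac{t_j}{1+t_j}N_j.\qquad\square$$

**Proof of Theorem 1.** (a) Fix an input $x$, and let $\varphi_b$ be the indicator of $f_\omega(x)=b$. By Lemma 1,

$$\Pr[f_\omega(x)\ne f_R(x)]=\sum_b\langle\varphi_b,(I-\Phi)\varphi_b\rangle\le\frac12\sum_it_i\,\mathbb E\Big[1-\sum_b(P_i\varphi_b)^2\Big].$$

Every probability vector $p$ satisfies $1-\sum_bp_b^2\le2(1-\max_bp_b)$. Averaging over $x$ gives the error bound.

For the gain, give the buyer all of $\xi'$. Its best accuracy at $x$ is

$$\begin{aligned}\mathbb E\max_b\Phi\varphi_b&\le\mathbb E\max_b\Phi P_j\varphi_b+\Big(\sum_b\|\Phi N_j\varphi_b\|^2\Big)^{1/2}\\&\le\mathbb E\max_bP_j\varphi_b+\frac1{\sqrt{2t_j}}.\end{aligned}$$

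The last step uses Jensen's inequality, stationarity, Lemma 1 and $\sum_b\|\varphi_b\|^2=1$. The first term on the last line is the best accuracy given $Q_j$. Average over $x$.

(b) Note that $\mathrm{mmse}(\varphi\mid Q_i)=\langle\varphi,N_i\varphi\rangle$. The estimate $\varphi(R)$ has squared error $2\langle\varphi,(I-\Phi)\varphi\rangle\le\langle\varphi,L\varphi\rangle$, which is the upper bound. The lower bound follows from Lemma 1 and

$$\mathrm{mmse}(\varphi\mid R)\ge\mathrm{mmse}(\varphi\mid\xi')=\langle\varphi,(I-\Phi^2)\varphi\rangle.$$

(c) Fix an optimal decision rule based on $R$. Let $p_s(\xi)$ be the law of its action when the process starts at $\xi$ and stops at time $s$. Then $\partial_sp_s=-Lp_s$. The expected entropy $\mathcal H(s)$ of $p_s(\xi)$ is continuous and lies in $[0,\ln K]$.

For $s>0$, each coordinate $p_{s,b}$ is either strictly positive or identically zero on each communicating class. Omit the zero terms. Since $\langle N_ip_{s,b},\ln P_ip_{s,b}\rangle=0$,

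$$\begin{aligned}\mathcal H'(s)&=\sum_b\langle Lp_{s,b},\ln p_{s,b}\rangle\\&=\sum_it_i\,\mathbb E\big[\mathrm{KL}(p_s\|P_ip_s)+\mathrm{KL}(P_ip_s\|p_s)\big]\\&\ge4t_j\,\mathbb E\big[\mathrm{TV}(p_s,P_jp_s)^2\big],\end{aligned}$$

by Pinsker's inequality. The action taken from $R$ has conditional law $p=\int_0^1p_s\,ds$. Convexity and Cauchy–Schwarz give $\mathbb E\,\mathrm{TV}(p,P_jp)\le\sqrt{\ln K/(4t_j)}$. A holder of $Q_j$ can draw its action from $P_jp$ and lose at most this much payoff. $\square$

## B Single Identity: Proof Details

**Proof of Theorem 2(a).** For each $i$, apply Theorem 1(a) to the $M$ releases attaining $\lambda_{\{i\},j}(\alpha)$, with every rate equal to $\varepsilon/(M\alpha)$. $\square$

**Proof of Theorem 2(b).** Set

$$m=\lfloor(M-1)/2\rfloor,\qquad n=\lceil1/(2m\alpha)\rceil,\qquad\ell=\lceil\sqrt{8\varepsilon n}\rceil.$$

The assumptions give $1/\varepsilon\le n\le4/(M\alpha)$, and therefore

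$$\ell\le4\sqrt{\varepsilon n}\le\min\big\{\sqrt n/16,\ 8\sqrt{\varepsilon/(M\alpha)}\big\}. \tag{2}$$

*The market.* The state consists of $m$ independent blocks, each a uniform pair $(z,u)\in\{0,1\}^n\times[n]$. The first task asks for a uniformly chosen one of the $mn$ bits.

Each block supplies two more tasks. Their input is a uniform pair $(w,v)\in\{\pm1\}^n\times\mathbb Z_{4\ell}$. On half-integers modulo $4\ell$, let $\mathrm{sq}$ equal $1$ on $(0,2\ell)$ and $-1$ on $(-2\ell,0)$. Put

$$Z=\langle w,z\rangle+v,\qquad\delta=w_u(1-2z_u).$$

The labels of the two tasks are

$$y=\delta\,\mathrm{sq}(Z+1/2),\qquad y'=\delta\,\mathrm{sq}(Z+\delta/2).$$

If $M$ is even, add a constant task.

*Each task can be protected alone.* Flipping $z_u$ sends $(Z,\delta)$ to $(Z+\delta,-\delta)$, which negates $y'$. Releasing everything except $z_u$ therefore has accuracy $1/2$ on $y'$. Its error on the first task is $1/(2mn)\le\alpha$.

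Releasing everything except $u$ has error zero on the first task. Its accuracy on $y$ is

$$\frac12+\frac12\,\mathbb E\Big|\frac1n\sum_iw_i(1-2z_i)\Big|\le\frac12+\frac1{2\sqrt n}\le\frac12+\frac1{32\ell}.$$

*No accurate model protects both.* If $\mathrm{err}_1(R_1)\le\varepsilon$, then in some block $R_1$ yields an estimate $\hat z\in\{0,1\}^n$ with expected Hamming error at most $\varepsilon n$. Put $Y=\langle w,\hat z-z\rangle$. The input is independent of the state and the release, so $\mathbb EY^2\le\varepsilon n\le\ell^2/8$.

Let $\chi$ equal $1$ on $[-\ell,\ell)$ modulo $4\ell$ and $-1$ elsewhere. The buyer computes

$$a=\chi(\langle w,\hat z\rangle+v)=\chi(Z+Y).$$

The difference $y'-y$ vanishes unless $\delta=-1$ and $Z\in\{0,2\ell\}$ modulo $4\ell$. In these two cases it equals $2$ and $-2$, respectively. Given $(z,u,\hat z,w)$, the variable $Z$ is uniform modulo $4\ell$. Also $\chi(Y+2\ell)=-\chi(Y)$. Hence

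$$\mathbb E[a(y'-y)]=\frac1\ell\,\mathbb E[\mathbf 1_{\delta=-1}\chi(Y)]\ge\frac1\ell\Big(\frac12-2\Pr[|Y|\ge\ell]\Big)\ge\frac1{4\ell}.$$

So either $a$ predicts $y'$ or $-a$ predicts $y$ with accuracy at least $\frac12+\frac1{16\ell}$. Comparing with the two releases above gives $\gamma_1(\alpha)\ge1/(32\ell)$. Now apply (2). $\square$

## C Multiple Identities: Proof Details

**Proof of Theorem 3(a).** Let $T^i$ attain $\sigma_{H_i}(\alpha,\varepsilon_i)$. Given $\omega$, draw the $R_i$ independently by applying $T^i$ to the classifier $f^i_\omega$ of task $i$.

Let $Q$ attain $\lambda_{S,j}(\alpha)$, and draw $\omega'$ from the posterior given $Q$, conditionally independently of $\omega$. For $i\in S$, both $f^i_\omega$ and $f^i_{\omega'}$ are within expected distance $\alpha$ of the classifier decoded from $Q$. Thus $\mathbb E\rho(f^i_\omega,f^i_{\omega'})\le2\alpha$.

Apply the roundings at $\omega'$ to obtain $R'_S$. By convexity of TV and its subadditivity over product measures, the laws of $(\omega,R_S)$ and $(\omega,R'_S)$ are within $\sum_{i\in S}\sigma_{H_i}(\alpha,\varepsilon_i)$. Their gains differ by at most this amount. Since $R'_S$ was generated from $Q$ alone, $G_j(R'_S)\le G_j(Q)$. $\square$

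For part (b), write $\sigma=\sigma_H(\alpha,3\varepsilon)$. If $\sigma=0$, a market with one state suffices, so assume $\sigma>0$. Let $J(T,\mu)=\mathbb E_\mu\mathrm{TV}(T_h,T_{h'})$, and let $\mathrm{err}(T,\nu)$ be the average error of $T$ when $h\sim\nu$.

**Lemma 2.** *There is a symmetric rational distribution $\mu^*$ on $H\times H$, with marginal $\nu^*$ and $\mathbb E_{\mu^*}\rho\le2\alpha$, such that every rounding with $\mathrm{err}(T,\nu^*)\le\varepsilon$ has $J(T,\mu^*)\ge\sigma/3$.*

*Proof.* By the definition of $\sigma$, every rounding $T$ satisfies

$$\max_{p,\mu,\nu}\Big[p\,\frac{J(T,\mu)}\sigma+(1-p)\frac{\mathrm{err}(T,\nu)}{3\varepsilon}\Big]\ge1,$$

where $p\in[0,1]$, $\mathbb E_\mu\rho\le2\alpha$, and $\nu$ is any distribution on $H$. The expression is continuous and convex in $T$. It is linear in $(p\mu,(1-p)\nu)$, which ranges over a compact convex set. The minimax theorem gives fixed $\mu,\nu$ such that every $T$ has $J(T,\mu)\ge\sigma$ or $\mathrm{err}(T,\nu)\ge3\varepsilon$.

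Symmetrize $\mu$ and mix it equally with the law of $(h,h)$ for $h\sim\nu$. Under this mixture, $\mathbb E\rho\le\alpha$, and every $T$ has $J\ge\sigma/2$ or average error at least $3\varepsilon/2$. All integrands lie in $[0,1]$, so a sufficiently close symmetric rational approximation works uniformly in $T$. $\square$

**Lemma 3.** *There are a uniformly distributed state $\omega$, classifiers $f_\omega\in H$, and involutions $\iota_0,\dots,\iota_3$ of $\Omega$ without fixed points, with the following properties for the task $V=(D,f)$.*

*(i) Each release $Q_j=\{\omega,\iota_j\omega\}$ has $\mathrm{err}_V(Q_j)\le\alpha$.*

*(ii) Suppose a random classifier has conditional law $W_\omega$ and expected distance at most $\varepsilon$ from $f_\omega$. Then $\tau_j:=\mathbb E\,\mathrm{TV}(W_\omega,W_{\iota_j\omega})$ is at least $\sigma/111$ for some $j$.*

*Proof.* Choose $N$ so that every $N\mu^*(h,h')$ is an even integer. Let $\Omega$ contain that many copies of each ordered pair $(h,h')$, and let $f_\omega$ be the first entry. Let $\iota_0$ match copies of $(h,h')$ with copies of $(h',h)$, pairing the copies of $(h,h)$ among themselves.

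Each fiber $\Omega_h=\{\omega:f_\omega=h\}$ has even size. On every even number of vertices, there are three perfect matchings whose union, as a multigraph, has second-largest adjacency eigenvalue below $2\sqrt2$ (Marcus et al. 2015, Theorem 1.2). Use these on each fiber to define $\iota_1,\iota_2,\iota_3$.

For $j\ge1$, $Q_j$ determines $f_\omega$. Guessing one member of $Q_0$ gives error $\frac12\mathbb E_{\mu^*}\rho\le\alpha$. This proves (i).

Let $\omega,\omega'$ be independent and uniform in one fiber. The spectral gap exceeds $3-2\sqrt2>1/6$, so every $\{0,1\}$-valued $\varphi$ satisfies

$$\mathbb E|\varphi(\omega)-\varphi(\omega')|\le6\sum_{j=1}^3\mathbb E|\varphi(\omega)-\varphi(\iota_j\omega)|.$$

Integrating over level sets extends this to real $\varphi$. Summing over outputs extends it to TV.

Let $T_h$ be the average of $W_\omega$ over $\Omega_h$, chosen arbitrarily if the fiber is empty. By convexity, $\mathbb E\,\mathrm{TV}(W_\omega,T_{f_\omega})\le6(\tau_1+\tau_2+\tau_3)$. Also $\mathrm{err}(T,\nu^*)\le\varepsilon$, and $(f_\omega,f_{\iota_0\omega})$ has law $\mu^*$. Lemma 2 and the triangle inequality give

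$$\sigma/3\le J(T,\mu^*)\le\tau_0+12(\tau_1+\tau_2+\tau_3)\le37\max_j\tau_j.\qquad\square$$

**Proof of Theorem 3(b).** Take $V$ from Lemma 3 and add two tasks for each $j\in\{0,1,2,3\}$.

- The input of $A_j$ is a uniformly random function $x$ from the values of $Q_j$ to $\{\pm1\}$. Its label is $x(Q_j)$.
- Task $B_j$ has one input. Its label $y_j(\omega)\in\{\pm1\}$ is chosen so that $y_j(\iota_j\omega)=-y_j(\omega)$.

Distinct classifiers of any added task are at distance at least $1/2$. The identity rounding thus gives $\sigma(\alpha,0)\le4\alpha$ for these tasks, as claimed in Section 4.2.

The release $Q_j$ has error at most $\alpha$ on $V$, error zero on $A_j$, and gain zero on $B_j$. Hence $\lambda_{\{V,A_j\},B_j}(\alpha)=0$.

Now take any family with the stated errors, and let $W_\omega$ be the conditional law of the classifier decoded from $R_V$. Given this classifier and $Q_j$, the likelihood-ratio test predicts $y_j$ with accuracy $(1+\tau_j)/2$.

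By Markov's inequality, the classifier decoded from $R_{A_j}$ has error below $1/4$ with probability at least $1-4\varepsilon'$. In that event it determines $Q_j$. Running the test with the decoded value gives

$$\gamma_2(\alpha)\ge G_{B_j}(R_V,R_{A_j})\ge\tau_j/2-4\varepsilon'.$$

This holds however the two releases are correlated. Lemma 3(ii) completes the proof. $\square$

## D Rates and Consequences: Proof Details

In this section $\pi$ denotes the circle constant.

**Proof of Theorem 4.** *Upper bounds.* For a binary class of VC dimension at most $d$, the one-inclusion learner has expected error at most $d/(n+1)$ from $n$ independent labeled examples, for every target and input distribution (Haussler et al. 1994). Take $n=\lceil d/\varepsilon\rceil-1$. Using the same inputs for $h$ and $h'$ shows that $\mathrm{TV}(T_h,T_{h'})\le n\rho(h,h')$. This proves (a).

For (b), $\rho$ is the angle between the weight vectors divided by $\pi$. Add $\eta\sim\mathcal N(0,s^2I)$ to the unit weight vector $v$, with $s=\varepsilon/\sqrt d$. The angle between $v$ and $v+\eta$ is at most $\pi\|\eta\|$, so the expected error is at most $\varepsilon$. Pinsker's inequality gives $\mathrm{TV}\le\|v-v'\|/(2s)\le\pi\rho/(2s)$. Hence $\sigma_H\le\pi\sqrt d\,\alpha/\varepsilon$.

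*A test for both lower bounds.* Let $n=\lfloor d/2\rfloor$. Both classes will be indexed by $z\in\mathbb Z_q^n$, with $q$ even. Draw $z$ uniformly, and independently draw a step $\zeta\in\{-1,0,1\}^n$ whose law is symmetric under negation.

Fix a rounding of error at most $\varepsilon$. Let $\hat z$ index a class member nearest to its output on $h_z$, so that $\mathbb E\rho(h_z,h_{\hat z})\le2\varepsilon$. Represent $e=z-\hat z$ with coordinates in $[-q/2,q/2]$. Put

$$m=\min\{\lfloor1/(500\varepsilon)\rfloor,\ q/2\},\qquad\theta=2\pi m/q.$$

Then $\sin(\theta/2)\ge2m/q$, and $m/q=\Omega(\min\{1,1/(\varepsilon q)\})$. Define

$$\begin{aligned}X&=\sum_i\zeta_i\sin\big(\theta(e_i+\zeta_i/2)\big)\\&=\cos\tfrac\theta2\sum_i\zeta_i\sin(\theta e_i)+\sin\tfrac\theta2\sum_i\zeta_i^2\cos(\theta e_i).\end{aligned} \tag{3}$$

The substitution $(z,\zeta)\mapsto(z+\zeta,-\zeta)$ preserves the law of $(z,\zeta)$, and it negates $X$ for fixed $\hat z$. Drawing $\hat z$ from the rounding of $h_{z+\zeta}$ instead of $h_z$ therefore negates the mean of any odd function of $X$. So every odd $\psi:\mathbb R\to[-1,1]$ satisfies

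$$\mathbb E\psi(X)\le\mathbb E\,\mathrm{TV}(T_{h_z},T_{h_{z+\zeta}}). \tag{4}$$

*VC classes.* Let $q$ be the least even integer at least $1/(n\alpha)$. Inputs $(i,r)$ are uniform in $[n]\times\mathbb Z_q$, and $h_z(i,r)$ indicates whether $r-z_i\in\{1,\dots,q/2\}$. Half-circles realize at most six patterns on three points, so the VC dimension is at most $2n\le d$. Moreover $\rho(h_z,h_{\hat z})=2\|e\|_1/(nq)$.

Let $\zeta$ be a uniformly random signed unit vector. Then $\rho(h_z,h_{z+\zeta})\le2\alpha$ and $|X|\le1$. Averaged over $i$, we have $\mathbb E|e_i|\le\varepsilon q$, and so $\mathbb E\cos(\theta e_i)\ge1-2\pi m\varepsilon\ge1/2$. By (3) and (4),

$$\sigma_H(\alpha,\varepsilon)\ge m/q=\Omega(\min\{1,d\alpha/\varepsilon\}). \tag{5}$$

*Linear classifiers.* Let $q$ be the least even integer at least $2/\alpha$. Give $h_z$ the unit weight vector

$$n^{-1/2}\big(\cos(2\pi z_i/q),\ \sin(2\pi z_i/q)\big)_{i\le n},$$

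padded with a zero if $d$ is odd. With $r=\|e\|_2/\sqrt n$, comparing chords and angles gives $r/q\le\rho(h_z,h_{\hat z})\le\pi r/q$. Let $\zeta$ be uniform in $\{\pm1\}^n$. The same comparison gives $\rho(h_z,h_{z+\zeta})\le\pi/q\le2\alpha$.

Condition on $(z,\hat z)$. By (3), $X/\sqrt n=U+b$, where $U$ is symmetric with variance at most $1$ and $b$ is constant. We have $|b|\le\beta:=\sqrt n\sin(\theta/2)$. If $\theta r\le1$, then $b\ge\beta/2$. Since $\mathbb Er\le2\varepsilon q$, the event $\theta r>1$ has probability at most $4\pi m\varepsilon<1/39$.

Let $\mathrm{clip}$ truncate to $[-1,1]$, and take $\psi(X)=\mathrm{clip}(X/(4\sqrt n))$. Its conditional mean is

$$\tfrac12\,\mathbb E\big[\mathrm{clip}((U+b)/4)-\mathrm{clip}((U-b)/4)\big].$$

This is always at least $-\min\{1,\beta\}$. When $b\ge\beta/2$, it is at least $\frac3{32}\min\{1,\beta\}$, because $\Pr[|U|\le2]\ge3/4$. Therefore (4) gives

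$$\sigma_H(\alpha,\varepsilon)\ge\tfrac1{16}\min\{1,\beta\}=\Omega(\min\{1,\sqrt d\,\alpha/\varepsilon\}).\qquad\square$$

**Proof of Corollary 1.** Take the half-circle class with $n\ge1/\alpha$, so that $q=2$, and write its labels as $\pm1$. By (5), $\sigma_H(\alpha,1/500)\ge1/2$. Build the market of Theorem 3(b) with $\varepsilon=1/1500$. By Lemma 3, every classifier of expected error at most $1/1500$ on $V$ has $\tau_j\ge1/222$ for some $j$.

We now mask the tasks. Identify the values of each $Q_j$ with a cyclic group. Add to the state independent uniform keys $\kappa=(\kappa_0,\dots,\kappa_3)$ in these groups, and independent uniform signs $r,r_j,s_j$. Below, $x$ denotes a uniformly random $\pm1$-valued function on the relevant domain.

- Task $V'$ asks, with equal probability, for $r$ times a label of $V$ or for $r\,x(\kappa)$.
- Task $A'_j$ asks for $r_j\,x(Q_j+\kappa_j,s_j)$.
- Task $B'_j$ asks for $s_jy_j(\omega)$.

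Fix a pair $S$ and a third task to protect. In each case below, the release has error at most $\alpha$ on $S$ and leaves every protected label a fair coin.

- To protect $V'$ or $A'_j$, release everything except $r$ or $r_j$, respectively.
- To protect $B'_j$ when $A'_j\notin S$, release everything except $s_j$.
- To protect $B'_j$ when $S=\{V',A'_j\}$, release $Q_j$ and all keys and signs.
- To protect $B'_j$ when $A'_j\in S$ and $V'\notin S$, release the two classifiers of $S$. Because of the masks, they are jointly independent of $\omega$.

Now let a family have error $\varepsilon'\le1/15000$. Distinct classifiers of the form $x\mapsto\pm x(\cdot)$ are at distance at least $1/2$. Hence $R_{V'}$ recovers $(r,\kappa)$ except with probability $8\varepsilon'$, and so yields a classifier for $V$ of error at most $10\varepsilon'\le1/1500$. Together with $R_{A'_j}$, it recovers $(Q_j,s_j)$ except with probability $12\varepsilon'$. For some $j$, the likelihood-ratio test therefore has gain at least $1/444-12\varepsilon'>1/1000$ on $B'_j$. $\square$

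**Proof of Corollary 2.** If a truthful family has error at most $\alpha$, then (1) and $a_i\le g_i$ give

$$\lambda_{S,j}(\alpha)\le G_j(R_S)\le c\sum_{i\in S}g_i+(1-c)g_j.$$

Thus $\Delta_k(\alpha)\ge0$.

Conversely, a family of error at most $\varepsilon$ has $a_i\ge g_i-\varepsilon$. For $S\ne\{j\}$ it therefore satisfies

$$G_j(R_S)\le c\sum_{i\in S}a_i+(1-c)a_j+k\varepsilon+\gamma_k(\alpha)-\Delta_k(\alpha).$$

For $S=\{j\}$, condition (1) is an equality. So the family is truthful whenever $\Delta_k(\alpha)\ge\gamma_k(\alpha)+k\varepsilon$. For (a), use Theorem 2(a) with $\varepsilon=\frac12(M\alpha)^{1/3}$. For (b), use Theorems 3(a) and 4(a) with $\varepsilon=\sqrt{2d\alpha}$. $\square$
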